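\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\tw}{{\rm tw}}
\newcommand{\Ch}{{\rm Ch}}
\newcommand{\push}[2]{\langle #1\leftarrow #2\rangle}

\title{Nash Stability in Symmetric Additively Separable\\ Hedonic Games Is PLS-Complete on Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every symmetric additively separable hedonic game (ASHG) has a Nash-stable partition. Finding one is PLS-complete in general, but takes polynomial time on graphs of bounded treewidth. We prove that, for integer weights written in binary, the problem is PLS-complete on planar graphs whose maximum degree is bounded by an absolute constant. This classifies the problem on all minor-closed graph classes: it is solvable in polynomial time if the class has bounded treewidth, and it is PLS-complete otherwise. The main tool is a planar gadget that lets a weak signal cross a coalition held together by arbitrarily heavier edges.
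\end{abstract}

\section{Introduction}
This paper asks how sparse a social network must be for a stable coalition structure to be computable, and answers the question for all minor-closed classes of networks.

In an \emph{additively separable hedonic game} (ASHG), the agents are the vertices of an edge-weighted graph. They are divided into coalitions, and each agent receives the total weight of its edges inside its own coalition. A partition is \emph{Nash-stable} if no agent gains by joining another coalition or by staying alone. For symmetric weights, every profitable move raises the social welfare, so a Nash-stable partition exists~\cite{BJ02}. Nevertheless, finding one is PLS-complete~\cite{GS19}.

Hanaka, Kiya, Maei and Ono~\cite{HKMO19} studied ASHGs under three kinds of sparsity: bounded degree, bounded treewidth and near-planarity. For symmetric \textsc{Nash-stable}, they proved PLS-completeness at maximum degree $7$ and gave a $\tw^{O(\tw)}n$-time algorithm. On planar and near-planar graphs this algorithm takes subexponential time, and no hardness result accompanies it.

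The known reductions fail on planar graphs for a basic reason. They force two coalitions that are adjacent to all agents, and simulate local search for \textsc{Max-Cut} between them. On a planar graph, however, even the best partition into two coalitions can be computed in polynomial time~\cite{Bar82}. Moreover, a coalition held together by a heavy path acts as a wall, which no other edge can cross. We show that the problem is hard in spite of these obstacles. Table~\ref{tb:results} summarizes the situation.

\subsection{Our contribution}
\begin{table}[tbp]
\centering
\caption{Complexity of symmetric \textsc{Nash-stable} with binary weights}\label{tb:results}
\begin{tabular}{|l|l|c|}
\hline
Graph class & Complexity & Reference\\ \hline
general & PLS-complete & \cite{GS19}\\
maximum degree $7$ & PLS-complete & \cite{HKMO19}\\
treewidth $\tw$ & $\tw^{O(\tw)}n$ & \cite{HKMO19}\\ \hline
planar, bounded degree & \textbf{PLS-complete} & [Th.\ref{thm:main}]\\
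minor-closed, unbounded treewidth & \textbf{PLS-complete} & [Cor.\ref{cor:minor}]\\ \hline
\end{tabular}
\end{table}

We prove that symmetric \textsc{Nash-stable} is PLS-complete on planar graphs of bounded degree (Theorem~\ref{thm:main}). We are not aware of an earlier hardness result for this problem on any proper minor-closed class. It follows that bounded treewidth is the exact boundary of tractability among minor-closed classes, unless every problem in PLS is solvable in polynomial time (Corollary~\ref{cor:minor}). In other terms, the theorem says that finding a local optimum of weighted correlation clustering under single-vertex moves is PLS-complete on planar graphs.

Our weights are exponentially large. Some such growth is needed, because deviations converge in polynomial time when the weights are polynomially bounded integers. We do not optimize the degree bound, and we do not claim that it is $7$ or less.

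The proof has two parts. Section~\ref{sec:games} shows how to bring one distinguished coalition into the faces of a plane network of Boolean variables without disturbing the network. Section~\ref{sec:hard} encodes an arbitrary problem in PLS by a network to which this method applies.

\subsection{Related work}
Peters~\cite{Pet16} and Hanaka and Lampis~\cite{HL22} study Nash stability on graphs of bounded treewidth, including asymmetric preferences. Bachrach et al.~\cite{BKKZ13} show that maximizing the social welfare is NP-hard on planar graphs, which does not imply that local optima are hard to find. Local \textsc{Max-Cut} is PLS-complete~\cite{SY91}, even at maximum degree five~\cite{ET11}, and is polynomial on cubic graphs~\cite{Pol95}. Kaznatcheev and Volgering~\cite{KV26} construct valued constraint problems of pathwidth three in which all improving sequences from some start are exponentially long, although an optimum is easy to compute.

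Section~\ref{sec:hard} uses several known ideas. Gates with decreasing weights, gates that can be reset, and light circuits that observe and bias heavier vertices come from~\cite{SY91,MT10,ET11}. Our use of one lockable circuit for each bit of the objective is in the spirit of Skopalik and V\"ocking~\cite{SV08}. Our one-sided gates resemble those of constraint logic~\cite{HD05}. We also use the standard crossover for Boolean circuits~\cite{Gol77}. That crossover makes both outputs weaker than both inputs, so it cannot carry a weak signal across a heavy constraint. The gadgets of Sections~\ref{sec:bridge} and~\ref{sec:crossing} are designed for this purpose.

\section{Preliminaries}
\subsection{Hedonic game}
A symmetric ASHG is an undirected graph with nonzero integer edge weights $w_{uv}$, written in binary. Given a partition of the vertices into \emph{coalitions}, let $[u=v]$ be $1$ if $u$ and $v$ share a coalition and $0$ otherwise. The utility of $u$ is $\sum_{v\in N(u)}w_{uv}[u=v]$. A \emph{move} takes one agent to another coalition or to a new singleton.

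\begin{definition}[Nash-stable]
A partition is Nash-stable if no move increases the utility of the agent who makes it. Symmetric \textsc{Nash-stable} is the problem of finding such a partition.
\end{definition}

\subsection{Graph classes and local search}
A class of graphs is \emph{minor-closed} if it is closed under deleting vertices, deleting edges and contracting edges. Examples are the planar graphs and the $p$-apex graphs, which become planar after at most $p$ vertices are deleted.

A problem in PLS~\cite{JPY88} has solutions of polynomial length. It comes with polynomial-time algorithms that recognize solutions, produce an initial solution, evaluate a solution, and return a better neighbor whenever one exists. The task is to find a solution without a better neighbor. A reduction maps instances to instances, and local optima back to local optima, in polynomial time.

\subsection{Ordered lists}
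We describe weights by priorities. A \emph{list} is a sequence $T_1,\dots,T_L$ of \emph{terms}. In a \emph{partition list}, a state is a partition, and each term is an integer combination of $1$ and indicators $[u=v]$. In a \emph{Boolean list}, a state is a $0/1$ assignment, a move flips one variable, and each term is a multilinear integer polynomial of degree at most two. The graph of a list joins $u$ and $v$ if $[u=v]$, respectively $uv$, occurs in a term.

A move is \emph{improving} if it decreases some term and increases no earlier term. A state is \emph{stable} if it has no improving move. We often use the following consequence.

\begin{quote}
\emph{First-term rule.} In a stable state, no move of $v$ decreases the first term that contains $v$.
\end{quote}

\begin{proposition}\label{prop:weights}
From a partition list we can compute in polynomial time a symmetric ASHG, on a subgraph of the graph of the list, whose Nash-stable partitions are the stable states of the list.
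\end{proposition}
\begin{proof}
Let $D$ bound every $|T_i|$, and put $E=\sum_i(2D+1)^{L-i}T_i$. A move decreases $E$ if and only if it is improving. Let $w_{uv}$ be minus the coefficient of $[u=v]$ in $E$. Then the gain of a moving agent equals the decrease of $E$.
\end{proof}

In a Boolean list, the term $\push{v}{u}=v(1-2u)$ \emph{pushes $v$ towards $u$}. It decreases when $v$ flips to the value of $u$, and increases when $v$ flips away from it. A variable is \emph{settled} by a term if flipping it changes that term in every state. For example, $\push{v}{u}$ settles $v$.

\section{Nash-stable}\label{sec:main}
\begin{theorem}\label{thm:main}
There is a constant $\Delta$ such that symmetric \textsc{Nash-stable} is PLS-complete on planar graphs of maximum degree at most $\Delta$.
\end{theorem}

We will represent ``$v=1$'' by membership in one distinguished coalition. A linear monomial then requires an edge to that coalition. The next two definitions describe Boolean lists for which we can provide all these edges in the plane.

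Consider a Boolean list whose graph $G$ is drawn in the plane, with every edge marked \emph{hard} or \emph{soft}. A soft edge represents one monomial of one term, and parallel edges are allowed. A \emph{region} is a face of the subgraph of hard edges. Thus a region consists of faces of $G$ that are connected across soft edges.

\begin{definition}[Inlet]
An inlet into a region $\Omega$ is a path $p_1p_2p_3p_4$ of hard edges with the following properties.
\begin{enumerate}
\item One side of the path borders $\Omega$, and no other edge meets $p_2$ or $p_3$ on that side.
\item The list has the consecutive terms
\[
(1-p_1)(1-p_2),\qquad p_2p_3,\qquad (1-p_3)(1-p_4),
\]
and these are the first terms containing $p_2$, $p_3$ and $p_4$, respectively.
\item Exactly one further term contains $p_3$. It is $\pm p_3(1-2u)$ plus a function of $u$, and the edge $up_3$ is soft.
\end{enumerate}
The time of the inlet is the position of the last of its three consecutive terms.
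\end{definition}

\begin{definition}[Supplied list]
Suppose that vertex-disjoint inlets are chosen for some of the bounded regions, one for each. Such a region is supplied at the time of its inlet, and the outer region is supplied at time $0$. The list is supplied if the following hold.
\begin{description}
\item[(S1)] Every monomial on a hard edge has a positive coefficient.
\item[(S2)] Every soft edge is directed, say $u\to v$, and $u$ is settled by a term earlier than the term of this edge.
\item[(S3)] Every soft edge lies in a region supplied before its term. Every variable is incident with a region supplied before its first term.
\end{description}
\end{definition}

\begin{proposition}\label{prop:games}
From a supplied list of bounded degree we can compute in polynomial time a planar partition list of bounded degree, each of whose stable states yields a stable state of the supplied list.
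\end{proposition}

\begin{proposition}\label{prop:hard}
Every problem in PLS reduces to finding a stable state of a supplied list whose degree is bounded by an absolute constant.
\end{proposition}

These propositions are proved in Sections~\ref{sec:games} and~\ref{sec:hard}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The problem is in PLS, with the social welfare as the objective. Hardness follows by composing Propositions~\ref{prop:hard}, \ref{prop:games} and~\ref{prop:weights}.
\end{proof}

\begin{corollary}\label{cor:minor}
Let $\mathcal C$ be a minor-closed class. Symmetric \textsc{Nash-stable} on $\mathcal C$ is solvable in polynomial time if $\mathcal C$ has bounded treewidth, and is PLS-complete otherwise.
\end{corollary}
\begin{proof}
In the first case, compute a tree decomposition of bounded width~\cite{Bod96} and apply the $\tw^{O(\tw)}n$-time algorithm of~\cite{HKMO19}. Graphs that exclude a fixed planar minor have bounded treewidth~\cite{RS86}. So in the second case $\mathcal C$ contains all planar graphs, and Theorem~\ref{thm:main} applies.
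\end{proof}

\section{From supplied lists to planar games}\label{sec:games}
In this section, equalities and memberships between agents refer to their coalitions. One coalition is called \emph{red}, and $R$ stands for a red agent. Different occurrences of $R$ may be different red agents. We write $v\to u$ for the move of $v$ to the coalition of $u$, and $v\to *$ for the move to a new singleton. Define
\begin{align*}
\Ch(v;p,q)&=1-[v=p]-[v=q]+[p=q],\\
J(v,p,u)&=2[v=u]-[v=p].
\end{align*}
The first term is nonnegative, and it is zero exactly when $v\in\{p,q\}$. The second says that $v$ joins $p$ unless $u$ is there. As a function of $v$, it is minimized exactly at $v=p$ if $u\ne p$, and exactly at $v\ne p$ if $u=p$.

Each gadget below has \emph{heavy} terms and \emph{light} terms. They appear in the displayed order, with the heavy ones first. Any number of unrelated terms may lie between the two groups. Outside these terms, the agent $F$ or $B$ may occur after the heavy terms, and the output $d$ may occur after the light terms. The other agents of the gadget occur nowhere else. A move is \emph{legal} if it increases no heavy term.

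\subsection{Fence}
A \emph{fence} passes a signal from left to right, while it keeps an agent $F$ on its upper side out of the red coalition on its lower side. It has agents $b,a,a',d,c,j,k,F$ and reads an outside agent $u$. Its heavy terms are
\[
\Ch(R;b,a),\quad \Ch(R;a',d),\quad \Ch(c;a,a'),\quad [F=b]+[F=c]+[F=d],
\]
and its light terms are
\begin{gather*}
J(b,R,u),\quad J(j,b,c),\quad -[j=F],\quad J(k,b,j),\quad J(a,R,k),\\
[a=j],\quad -[c=a],\quad -[a'=a],\quad J(d,R,c).
\end{gather*}
To draw it, take the cycle $b,a,a',d,F$ with the path $b,a,a',d$ at the bottom. Fill it with the triangles $baj$, $ajc$, $aca'$, $ca'd$, $Fbj$, $Fjc$ and $Fcd$, and put $k$ inside $baj$. All edges to $R$ leave downwards.

\begin{lemma}\label{lem:fence}
In a stable state, $F$ is not red, and $d$ is red if and only if $u$ is not red.
\end{lemma}
\begin{proof}
The first-term rule for $a,a',c,F$ shows that all heavy terms vanish. If neither $b$ nor $d$ is red, then $a$ and $a'$ are red, and so is $c$. Thus one of $b,c,d$ is red, and $F$ is not. The moves of $j$ and $k$ show that
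\[
c=b\ \Longrightarrow\ j=F,\ k=b,\qquad\qquad c\ne b\ \Longrightarrow\ j=b,\ k\ne b.
\]
We claim that $a$ is red, and that $d$ is red if and only if $b$ is red.

\emph{Case 1: $b\ne R$.} Then $a=R$ and $j\ne R$. The move $c\to R$ is legal, does not increase $J(j,b,c)$, and would decrease $-[c=a]$. So $c=R$. Then $a'\to R$ is legal, which gives $a'=R$. Finally $d\to *$ is legal, which gives $d\ne R$.

\emph{Case 2: $b=R$.} Suppose first that $c=R$, so that $j=F$ and $k=R$. We have $a'=R$, since otherwise $a=R$ and $a'\to R$ is improving. Hence $a\to *$ is legal. It decreases $J(a,R,k)$ if $a=R$. If $a=F$, it keeps that term and decreases $[a=j]$. So $a\notin\{R,F\}$. Now $c\to a$ is legal, keeps $J(j,b,c)$, and decreases $-[c=a]$, a contradiction.

Thus $c\ne R$ and $k\ne R$. The move $d\to R$ gives $d=R$. We have $a'=c$, since otherwise $c=a$ and $a'\to a$ is improving. So $a\to R$ is legal, and $J(a,R,k)$ gives $a=R$. This proves the claim.

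Since $a$ is red, both $b\to R$ and $b\to *$ are legal. Hence $b$ minimizes $J(b,R,u)$, and the lemma follows.
\end{proof}

\subsection{Bridge}\label{sec:bridge}
A \emph{bridge} passes a signal from left to right, while it forces an agent $B$ on its upper side to be red. It consists of a left fence, a middle part and a right fence. Let $F_1$ and $F_2$ be the upper agents of the fences. The left fence reads the input $u$ and has output $d_1$. The middle part has agents
\[
b,\ a_0,\ a_1,\ a_2,\ a_3,\ a,\ a',\ d,\ c,\ t,\ Z,\ B.
\]
The right fence reads $d$, and its output is the output of the bridge.

The heavy terms are those of the two fences, followed by
\begin{gather}
-[b=R]-[b=F_1],\qquad -[d=R]-[d=F_2],\label{eq:h1}\\
\Ch(R;b,a_0),\ \ [a_0=a_1],\ \ \Ch(R;a_1,a_2),\ \ [a_2=a_3],\ \ \Ch(R;a_3,a),\label{eq:h2}\\
\Ch(R;a',d),\ \ \Ch(c;a,a'),\ \ [Z=a_1]+[Z=a_2],\ \ [B=F_1]+[B=F_2],\label{eq:h3}\\
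[b=R]-[b=B]+[d=R]-[d=B],\label{eq:h4}\\
-[c=B]-[c=Z].\label{eq:h5}
\end{gather}
The light terms are those of the left fence, then
\begin{gather*}
J(b,R,d_1),\quad J(c,B,b),\quad J(t,Z,c),\quad J(a,R,c),\quad -[a=t],\quad J(a_3,R,t),\\
-J(a_2,R,t),\quad -J(a_1,R,c),\quad J(a_0,R,c),\quad -[a'=c],\quad J(d,R,c),
\end{gather*}
and then those of the right fence.

To draw the middle part, put the path $b,a_0,a_1,a_2,a_3,a,a',d$ at the bottom. Put $c$ above it, joined to $b,a_0,a_1,a,a',d$. Fill the cycle $c,a_1,a_2,a_3,a$ with the triangles $ca_1Z$, $a_1a_2Z$, $Za_2t$, $cZt$, $a_2a_3t$, $a_3at$ and $cta$. Add the edges $F_1b$ and $F_2d$, and put $B$ on top, joined to $F_1,b,c,d,F_2$. Again all edges to $R$ leave downwards.

The idea is that $B$ is tied to the red coalition through at least one of $b,c,d$, and that this tie is handed over as the signal passes.

\begin{lemma}\label{lem:bridge}
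In a stable state, $B$ is red, and the output of the bridge is red if and only if $u$ is not red.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fence}, $F_1$ and $F_2$ are not red. The first-term rule gives $b\in\{R,F_1\}$ and $d\in\{R,F_2\}$, and shows that the terms in \eqref{eq:h2} and \eqref{eq:h3} vanish. One of $a_1,a_2$ is red, so $Z$ is not. Also, $b\ne R$ implies that $a_0,a_2,a$ are red, and $d\ne R$ implies that $a'$ is red.

Suppose that $B$ is not red. Then $B\notin\{b,d\}$, and $B\to R$ keeps \eqref{eq:h3} at zero. If $b$ or $d$ is red, this move decreases \eqref{eq:h4}. Otherwise $a,a',c$ are red, and the move keeps \eqref{eq:h4} and decreases \eqref{eq:h5}. Hence $B$ is red. In particular, moves of $b$ and $d$ do not change \eqref{eq:h4}.

We claim that $a_0$ is red, and that $d$ is red if and only if $b$ is red. Each move named below is legal by the facts obtained before it, and it would be improving if the stated conclusion failed.

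\emph{Case 1: $b\ne R$.} Here $a_0=a=R$. The move $c\to R$ gives $c=R$, the move $a'\to R$ gives $a'=R$, and the move $d\to F_2$ gives $d\ne R$.

\emph{Case 2: $b=R$.} Suppose first that $c=R$. Then $t=Z$ by the first-term rule. The moves
\[
a_0\to *,\qquad a_1\to R,\qquad a_2\to *,\qquad a_3\to R,\qquad a'\to R
\]
give, in turn, $a_0\ne R$, $a_1=R$, $a_2\ne R$, $a_3=R$ and $a'=R$. Now $a\to Z$ is legal and does not increase $J(a,R,c)$, so the term $-[a=t]$ gives $a=Z$. Then $c\to Z$ is legal and decreases $J(c,B,b)$, a contradiction.

Thus $c\ne R$. The moves $d\to R$, $a'\to c$ and $a\to R$ give, in turn, $d=R$, $a'=c$ and $a=R$. We have $c=Z$, since otherwise $c\to R$ decreases \eqref{eq:h5} and increases no earlier term. Hence $t\to R$ does not increase $J(t,Z,c)$, and the term $-[a=t]$ gives $t=R$. Finally, the moves
\[
a_3\to *,\qquad a_2\to R,\qquad a_1\to *,\qquad a_0\to R
\]
give $a_3\ne R$, $a_2=R$, $a_1\ne R$ and $a_0=R$. This proves the claim.

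Since $a_0$ is red, both $b\to R$ and $b\to F_1$ are legal. So $b$, and hence $d$, is red if and only if $d_1$ is not. Each of the three parts therefore negates its input, and so does the bridge.
\end{proof}

\subsection{The reduction}
\begin{proof}[Proof of Proposition~\ref{prop:games}]
Every variable becomes an agent. We add a root agent in the outer face of $G$ and call its coalition red. We will also add \emph{copies}, which are agents forced to be red.

\paragraph*{Translating the terms.}
Replace a linear monomial $v$ by $[v=R]$, and a hard monomial $uv$ by $[u=v]$. Consider a soft edge $u\to v$ with monomial $\gamma uv$ in a term $T$. Draw a bridge with input $u$ along this edge, and insert its light terms immediately before $T$.
\begin{itemize}
\item If $\gamma<0$, let $f$ be the output of the bridge. Replace $\gamma uv$ by $\gamma[v=R]+|\gamma|[f=v]$.
\item If $\gamma>0$, let $f'$ be the output of the bridge. Add an agent $f$ with the further light term $J(f,R,f')$, and replace $\gamma uv$ by $\gamma[f=v]$.
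\end{itemize}
In a translated term, every indicator that does not involve $R$ has a positive coefficient.

\paragraph*{Inlets.}
For each chosen inlet, add agents $Z$ and $B$ on the side of the region that it supplies. Before the translation of $p_2p_3$, insert
\[
[Z=p_1]+[Z=p_2],\qquad -[p_3=R]-[p_3=Z].
\]
After the translation of $(1-p_3)(1-p_4)$, insert
\[
[B=Z],\qquad [p_3=R]-[p_3=B],\qquad [p_4=R]-[p_4=B].
\]
This is planar, and $B$ can be reached from the rest of its face.

\paragraph*{Distributing the copies.}
In each supplied region, start at the face of $G$ that contains the root or the agent $B$ of the inlet. Traverse the faces of the region across soft edges. When a face is reached, it has one initial copy. Grow from this copy a tree of bounded degree inside the face, with the term $-[R'=R]$ for each new copy $R'$ with parent $R$. Then take the soft edges of the face that have not been treated yet. Turn their bridges so that their lower sides lie in this face, and list their heavy terms. The agent $B$ of such a bridge serves as the initial copy of the face on its other side, if that face has none yet.

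Insert all these terms, in the order of the traversal, directly after the terms of the inlet. For the outer region, insert them at the start of the list. By (S3), the heavy terms of each bridge precede its light terms.

We choose the trees so that every agent that needs $R$ has its own leaf next to it. A bridge and its agent $f$ use the tree on the lower side. An original variable uses a tree in a region given by (S3). For $p_2$ and $p_3$ this is not the region supplied by their inlet, so $Z$ and $B$ are not in the way. The resulting graph is planar, has bounded degree, and has polynomial size.

\paragraph*{All copies are red.}
Fix a stable state and argue by induction along the list. Copies in a tree follow their parents by the first-term rule. Bridges are covered by Lemma~\ref{lem:bridge}.

Consider an inlet. By (S3), the copies used by $p_1,\dots,p_4$ are already known to be red. By the first-term rule, one of $p_1,p_2$ is red and $Z\notin\{p_1,p_2\}$, so $Z$ is not red. The same rule shows that $p_3\in\{R,Z\}$, that one of $p_3,p_4$ is red, and that $B\ne Z$. Suppose that $B$ is not red. If $p_3=R$, then $B\to R$ decreases $[p_3=R]-[p_3=B]$. If $p_3=Z$, it keeps that term and decreases the next one. So $B$ is red. We also note that $p_2$ and $p_3$ are not both red, since $p_3\to Z$ would then be improving.

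\paragraph*{The Boolean state is stable.}
Give a variable the value $1$ exactly when it is red. By Lemma~\ref{lem:bridge}, each agent $f$ represents $u$ or $1-u$, as intended. Thus a translated term equals the original term, plus nonnegative contributions from pairs that share a coalition other than the red one.

Suppose that flipping $v$ is improving, and let $T$ be the first term that it changes. Make the move $v\to R$ if the new value is $1$. If the new value is $0$, make the move $v\to *$, or $v\to Z$ when $v$ is the agent $p_3$ of a chosen inlet.

This move creates no new non-red pair in a translated term. Only $p_3\to Z$ needs a check. There $p_2\ne Z$. Also, the term $p_2p_3$ is zero before and after the flip. So the flip is improving only if $p_4=1$ and the last term containing $p_3$ decreases, and the latter means that the agent $f$ of that term is red.

The terms inserted for inlets do not change. By (S2), the soft edges leaving $v$ and the light terms of their bridges come after $T$. Hence the move decreases the translation of $T$ and increases no earlier term. This contradicts stability.
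\end{proof}

\section{Hardness of supplied lists}\label{sec:hard}
We now prove Proposition~\ref{prop:hard}. We first ignore the sign condition (S1), and obtain it at the end by complementing variables. Products are reduced by $v^2=v$.

The construction has heavy parts, which verify a certificate, and light parts, which write the certificate. A heavy part consists of \emph{penalties}. A penalty is a nonnegative term with an \emph{owner}: a variable that occurs in no earlier term, and whose flip makes the penalty zero whenever it is positive. Hence \emph{all penalties vanish in a stable state}. In this section, a flip is \emph{legal} if it keeps all penalties zero. The edges of penalties are hard. Note that $g(1-\ell)$ enforces $g\le\ell$, and that $(c-a)(c-b)$ enforces $c\in\{a,b\}$.

\subsection{Strips and certifiers}
If the first term of $g$ is $g(2u+2v-3)$, then this term settles $g$, and $g$ is the NAND of $u$ and $v$ in every stable state. Likewise $g(3-2u-2v)$ computes AND, $\push{g}{u}$ copies $u$, and $\pm g$ gives a constant.

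Crossings in a Boolean circuit can be replaced by planar circuits of constant size~\cite{Gol77}. So every circuit can be laid out, with polynomial overhead and bounded degree, as a planar layered circuit along a narrow band. We list its gates in topological order and call it a \emph{strip}. A strip can take inputs and deliver outputs at its ends and along its sides. Its edges, including those to inputs and to pushed variables, are soft unless we say otherwise.

A \emph{certifier} is a plane circuit whose wires all run upwards. Its \emph{sources} are Boolean variables, and each wire leaving a source carries that variable or its negation. Its other nodes are AND gates with one or two inputs and OR gates with two inputs. Every node has a path to the top node $z$, which is an AND gate. Some sources form the bottom row, and all other nodes lie above it at distinct heights.

\begin{lemma}\label{lem:cert}
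From a circuit $P(X,Y)$ we can compute in polynomial time a certifier $C(X,Y,W)$ of bounded degree with bottom row $X,Y$, and a circuit $W(X,Y)$, such that $C(X,Y,W)=1$ implies $P(X,Y)=1$, and $P(X,Y)=1$ implies $C(X,Y,W(X,Y))=1$.
\end{lemma}
\begin{proof}
We may assume that $P$ is a planar layered NAND circuit of bounded fan-out in which every input and gate has a path to the output. We build $C$ from the bottom up. We maintain a row of wires labelled by literals, and one \emph{flag} wire at the far left. The flag starts at a new source whose intended value is $1$.

The flag $f$ can pass an adjacent wire $\ell$ as follows. On the other side of $f$, add a source $v$ with wires $v,\bar v$, and replace
\[
(v,\ \bar v,\ f,\ \ell)\qquad\text{by}\qquad \bigl(v,\ (\bar v\wedge f)\vee(f\wedge\ell)\bigr).
\]
This is planar. The second wire is the new flag, and $v$ inherits the label of $\ell$. If the new flag is $1$, then $f=1$ and $v\le\ell$. With the intended value $v=\ell$, the flag keeps its value. The mirror image moves the flag in the other direction. To \emph{check} a clause on consecutive wires, take their OR, move the flag next to it, combine the two by AND, and move the flag back.

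Represent each wire of $P$ by two adjacent wires with opposite literals. They are emitted in the order needed by the gate that reads them, so a gate $g=\neg(a\wedge b)$ receives $a,\bar a,\bar b,b$. Put a new source $g$ between $a$ and $\bar a$. From left to right, it emits $g$, the pairs for its outgoing wires in $P$, and then $g,\bar g$. Check the clauses
\[
a\vee g,\qquad \bar g\vee\bar a\vee\bar b,\qquad g\vee b
\]
in this order. Each is consecutive at its turn, and together they express $g=\neg(a\wedge b)$. The output gate emits a single wire $g$ in place of the pairs. We check it last, and the resulting flag is $z$.

If $z=1$, then all flags are $1$. So no wire exceeds its label, all clauses hold, and $P(X,Y)=1$. Conversely, if $P(X,Y)=1$, the intended values give $z=1$.
\end{proof}

\subsection{Crossing}\label{sec:crossing}
A \emph{crossing} enforces $q\le\ell$ for an existing variable $\ell$ and a new variable $q$. At the same time, it carries a bit $s$ from its \emph{near} side to its \emph{far} side. It also receives a command bit $\kappa$. It consists of two \emph{halves} that share a new variable $x$.

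Each half has its own variables $a,b,c,d,t,e_1,\dots,e_5$, and refers to literals $h,m,\lambda$ given by
\[
\text{lower half: }(h,m,\lambda)=(1-\ell,\,1-x,\,1-\kappa),\qquad
\text{upper half: }(h,m,\lambda)=(q,\,x,\,\kappa).
\]
The penalties of a half are
\begin{equation}\label{eq:half}
\begin{gathered}
h(1-e_1),\quad e_1(1-e_2),\ \dots,\ e_4(1-e_5),\quad e_5d,\\
hb,\quad h(1-c),\quad (c-a)(c-b),\quad (a-m)(a-d).
\end{gathered}
\end{equation}
The lower half comes first and uses this order, with owners $e_1,\dots,e_5,d,b,c,a,x$. The upper half uses the order
\[
(a-m)(a-d),\quad e_5d,\quad e_4(1-e_5),\ \dots,\ e_1(1-e_2),\quad (c-a)(c-b),
\]
followed by the sum of its three penalties that contain $h$. Its owners are $a,e_5,\dots,e_1,c,q$.

The \emph{control terms} come later in the list, in the following order.
\begin{enumerate}
\item The pushes $\push{x}{\kappa}$ and $\push{q}{\kappa}$.
\item For each half, a small strip on the near side that computes
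\[
u^+=m\lambda,\qquad u^-=m(1-\lambda),\qquad \beta=m(1-\lambda)+(1-m)s.
\]
\item For each half, the terms
\begin{gather*}
a(u^--u^+),\quad \push{b}{\beta},\quad md,\quad t(1-2a+2d),\\
t(1-c),\quad \push{c}{b},\quad \push{d}{c},\quad \push{a}{c}.
\end{gather*}
\item A small strip on the far side that reads $x$ and both variables $d$. It outputs the variable $d$ of the half with $m=0$, and pushes each $e_i$ towards the value $m$ of its half.
\end{enumerate}
The edges $ta$ and $td$ are hard. The monomials $md$, $cb$ and $ac$ lie on edges that are already hard. All other control edges are soft, including $t\to c$ and $c\to d$, and they satisfy (S2).

Draw a half as the cycle $m,a,b,h,e_1,\dots,e_5,d$, with $a$ and $b$ on the near side. Inside it, draw the chord $ad$, join $c$ to $a,b,h,d$, and put $t$ in the triangle $acd$. From bottom to top, the near side receives copies of $s,\kappa,\kappa,\kappa,s,\kappa$. The third pushes $x$ and the last pushes $q$. The others enter the two near strips, which read $x$ on either side of its pushing edge. The far strip has three consecutive inputs, and its outputs fan out to the two paths $e_1,\dots,e_5$ and, between them, to the exit. This drawing is planar.

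\begin{lemma}\label{lem:cross}
Suppose that the only other term containing $q$ is a penalty $g(1-q)$, or else that $q$ is the variable $\ell$ of another crossing and occurs nowhere else. In a stable state the following hold.
\begin{enumerate}
\item[(i)] We have $q\le\ell$, and the output equals $s$.
\item[(ii)] If $\kappa=1$ and $\ell=1$, then $q=1$.
\item[(iii)] If $\kappa=0$ and the later penalties vanish for $q=0$, then the penalties of this crossing vanish for both values of $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:half}, $h=1$ implies $d=0$, $b=0$ and $c=1$. This forces $a=1$ and then $m=1$. So $\ell=0$ implies $x=0$, and $q=1$ implies $x=1$. This gives $q\le\ell$. By the first-term rule, $t=1$ exactly when $a=1$ and $d=0$. We now examine one half.

\emph{(A) If $m=0$, then $a=b=c=d=s$.} Here $h=0$, so $e_1,\dots,e_5$ can be lowered in turn and are all $0$. Also $a\le d$, so $t=0$. Since $u^+=u^-=0$, a legal flip of $a$, $b$, $c$ or $d$ is decided by its own push. Flipping $c$ to the value of $b$ is legal, so $c=b$. If $c=0$, we can lower $a$ and then $d$. If $c=1$, we can raise $d$ and then $a$. Hence $a=b=c=d$. Now flipping $b$ is legal, so $b=\beta=s$.

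If $m=1$, lowering $d$ is legal, so the term $md$ gives $d=0$. Then $e_5,\dots,e_1$ can be raised in turn and are all $1$.

\emph{(B) If $m=1$ and $\lambda=1$, then the penalties of the half vanish for both values of $h$.} Suppose that $a=0$. Then $h=0$ and $t=0$, so $c=b$ as above. Raising $a$ is then legal and improving. Thus $a=t=1$. Raising $c$ is legal, so $c=1$. Lowering $b$ is then legal, so $b=0$. Together with $e_1=1$, this proves (B).

\emph{(C) If $m=1$, $\lambda=0$ and $h=0$, then $a=d$.} Suppose that $a=1$. Then $t=1$, and so $c=1$. Raising $b$ is legal, so $b=1$. Lowering $a$ is then legal and improving. Thus $a=0=d$.

Exactly one half has $m=0$, so (A) completes (i). Flipping $x$ is legal whenever $a=d$ in both halves.

For (ii), if $x=0$, then (C) for the lower half and (A) for the upper half make raising $x$ improving. So $x=1$. By (B) for the upper half, raising $q$ is legal, and hence $q=1$.

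For (iii), lowering $q$ is legal, so $q=0$. If $x=1$, then (C) for the upper half and (A) for the lower half make lowering $x$ improving. So $x=0$, and (B) applies to the lower half.
\end{proof}

\subsection{Blocks}
We turn a certifier $C(X,Y,W)$ into a \emph{block}. The sources $X$ will be outputs of an earlier strip. The sources $Y,W$ are new variables, which we call \emph{free}.

\paragraph*{Penalties.}
A wire that carries the literal $g_0$ begins with a short \emph{initial path} $g_1,\dots,g_k$, with penalties $g_i(1-g_{i-1})$. The length $k\in\{5,6\}$ is fixed in Section~\ref{sec:assembly}. The wire continues with the crossings described below, in series.

An AND gate $g$ whose incoming wires end in variables $\ell_i$ has the penalty $g\sum_i(1-\ell_i)$. An OR gate is a small triangle $o_1,o_2,o$ with output $o$ and penalties
\[
o_1(1-\ell_1),\qquad o_2(1-\ell_2),\qquad (o-o_1)(o-o_2).
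\]
Order the nodes from bottom to top, and the bottom row from left to right. For each node, list its own penalties and then those of its outgoing wires. The wires are taken from left to right, each from tail to head. Every penalty then has an owner.

\paragraph*{Reward and readers.}
The penalties are followed by the \emph{reward} $-z$, which settles $z$. A strip carries the value of $z$ down the right side of the block and underneath the sources $Y$. For each $Y_i$ it contains a \emph{reader} $r_i$ with the term $r_i(3-2z'-2Y_i)$, where $z'$ is a copy of $z$. The edge $r_iY_i$ is hard. In a stable state, $r_i=z\wedge Y_i$. So if $z=0$, flipping $Y_i$ does not change this term.

\paragraph*{Bus.}
The \emph{bus} is a strip whose terms come after all the terms above. It carries \emph{target} values for the free sources and a bit $\kappa$, which is initially $1$. It enters at the lower left.

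Just above the bottom row, and just above each further node except $z$, the bus runs across the whole block from left to right and then back. The initial paths that start at this node or row lie below the two passes. Wherever the bus meets a wire, it uses one crossing with command $\kappa$ for each bit that it carries, including $\kappa$ itself. The control terms are listed at the corresponding place of the bus. By Lemma~\ref{lem:cross}(i), the bus computes correctly in every stable state.

On the left-to-right pass, the bus serves each node directly below it as follows.
\begin{enumerate}
\item At a free source, it pushes the source towards its target and then reads it. If the two values differ, it sets $\kappa$ to $0$ for the rest of the bus. At an AND gate, it pushes the gate towards $\kappa$. At an OR gate, it pushes the left variable $o_1$ and then $o$ towards $\kappa$.
\item For each outgoing wire in turn, it pushes the variables of the initial path towards $\kappa$ from the left, and then crosses the wire.
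\item At an OR gate, it finally pushes $o_2$ towards $\kappa$ from the right.
\end{enumerate}
The drawing is planar and has polynomial size. Every push on a gate or wire reachable from a free source is issued after that source has been read.

\begin{lemma}\label{lem:block}
Consider a stable state.
\begin{enumerate}
\item[(i)] If $z=1$, then $C$ evaluates to $1$ on the current values of its sources.
\item[(ii)] If $C$ evaluates to $1$ on the current $X$ and the targets, then $z=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
All penalties vanish, so no gate variable exceeds the value of its gate in $C$. This proves (i). For (ii), suppose that $z=0$.

Assume first that a free source $v$ differs from its target. Then $\kappa=0$ at all gates and wires reachable from $v$. Call a wire \emph{released} if $g_1=0$. We show from the top down that these gates have all their variables equal to $0$, and that these wires are released. This holds for $z$.

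If the variables at the head of a wire are $0$, we go backwards along the wire. Lemma~\ref{lem:cross}(iii) applies to each crossing, and then $g_k,\dots,g_1$ can be lowered in turn. So the wire is released.

Now let all outgoing wires of a gate be released. An AND gate can be lowered, so it is $0$. At an OR gate, $o_1=o_2=1$ is impossible, since $o_1$ could be lowered. So $o$ can be lowered, which gives $o=0$. Whichever of $o_1,o_2$ is $1$ could then be lowered as well. This completes the induction.

All wires leaving $v$ are therefore released, and flipping $v$ is legal. The flip changes no reader term and decreases the push on $v$, a contradiction.

Hence all free sources equal their targets, and $\kappa=1$ throughout. We show from the bottom up that each gate that is true in $C$ has output $1$. If a wire has $g_0=1$, then $g_1,\dots,g_k$ can be raised in turn, and Lemma~\ref{lem:cross}(ii) shows that the wire ends in $1$. An AND gate whose inputs are $1$ can be raised, so it is $1$. Suppose that an OR gate has $\ell_i=1$ and $o=0$. If $o_1$ or $o_2$ is $1$, then $o$ can be raised, and otherwise $o_i$ can be raised. So $o=1$. In the end, raising $z$ is legal and decreases the reward term, a contradiction.
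\end{proof}

\subsection{The reduction}\label{sec:assembly}
\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Take an instance of a problem in PLS. We may assume that it maximizes a nonnegative integer value. The \emph{code} of a solution is its value in binary, followed by the solution itself. Both parts are padded to fixed lengths, with total length $N$. There are polynomial-size circuits that recognize codes and compute the following map $S$. If a code $X$ is locally optimal, then $S(X)=X$. Otherwise $S(X)$ is the code of a better neighbor, which is lexicographically larger than $X$.

\paragraph*{Construction.}
For $1\le j\le N$, let $P_j(X,Y)$ be the predicate
\[
\text{$Y$ is a code},\qquad Y_i=X_i\ \text{ for all } i<j,\qquad Y_j=1.
\]
Its inputs are $Y$ and the first $j-1$ bits of $X$. Build a block from the certifier of $P_j$ given by Lemma~\ref{lem:cert}. Denote its top variable by $z_j$ and its free bottom sources by $Y^j$. Stack the blocks from bottom to top.

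A \emph{main strip} starts with a constant code $X^0$. Below block $j$ it holds $X^{j-1}$. It delivers the first $j-1$ bits to the left part of the bottom row, and passes the block on the right. The strip of readers turns around underneath $Y^j$ and merges into the main strip, which computes
\[
X^j=\begin{cases}Y^j&\text{if } z_j=1,\\ X^{j-1}&\text{if } z_j=0.\end{cases}
\]
This uses only $z_j$, the readers and $X^{j-1}$. The main strip then runs to the space above block $j$. We list the terms in this order, placing the penalties and the reward of block $j$ after the gates that deliver its inputs.

Above the last block, the strip computes $Y^*=S(X^N)$ and descends on the left of all blocks. It sends one branch to each bus. The targets of block $j$ are $Y^*$ and the values $W(Y^*,Y^*)$ from Lemma~\ref{lem:cert}. The buses come last in the list. The whole graph is planar, has polynomial size, and has degree bounded by an absolute constant.

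\paragraph*{Correctness.}
Fix a stable state. By Lemma~\ref{lem:block}(i) and induction, every $X^j$ is a code and agrees with $X^{j-1}$ in its first $j-1$ bits. Moreover, $z_j=1$ implies $X^j_j=1$.

Suppose that $X^N$ is not locally optimal, and let $j$ be the first position in which $Y^*$ differs from it. Then $Y^*_j=1$ and $X^N_j=0$. Later blocks do not change bit $j$, so $X^j_j=0$, and hence $z_j=0$. On the other hand, $X^{j-1}$, $X^N$ and $Y^*$ agree in their first $j-1$ bits. So $P_j(X^{j-1},Y^*)$ holds, and the targets satisfy the certifier of block $j$. Lemma~\ref{lem:block}(ii) gives $z_j=1$, a contradiction. Thus $X^N$ encodes a local optimum.

It remains to make the list supplied. Condition (S2) holds by construction. The tail of a soft edge is a strip gate, a variable $t$, or a variable that has already been pushed or rewarded.

\paragraph*{Signs.}
Replacing a variable by its complement does not affect stability. Give a literal the sign $+$ if it equals the variable that we finally use, and the sign $-$ otherwise. In a half, all hard monomials become positive for the signs
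\[
m,\ c,\ d,\ t,\ e_1,\ e_3,\ e_5:\ +,\qquad\qquad h,\ a,\ b,\ e_2,\ e_4:\ -,
\]
and also for the opposite signs. Using opposite choices in the two halves gives consistent signs for a crossing, in which $q$ and $\ell$ have the same sign.

Give the sources and the AND gates arbitrary signs. In an OR gate, give $o_1$ and $o_2$ the sign opposite to that of $o$. Give each reader the sign opposite to that of its source. A penalty $g(1-\ell)$ requires opposite signs for $g$ and $\ell$. So the signs alternate along each initial path, and we choose its length $k\in\{5,6\}$ to match the head of the wire. This gives (S1).

\paragraph*{Inlets.}
After complementation, the penalties along an initial path or along a path $e_1,\dots,e_5$ alternate between the forms $pp'$ and $(1-p)(1-p')$. Each such path has at least five variables, and these are pushed from one side only. Hence it contains an inlet facing the other side. For an initial path this is the right side of the wire, and for $e_1,\dots,e_5$ it is the inside of the half.

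Every bounded face $\Phi$ of a certifier gives a region. Supply it through the first wire in the list that has $\Phi$ on its right. We claim that this wire precedes every wire that has $\Phi$ on its left. Let $v$ be the first node on the boundary of $\Phi$. No incoming wire of $v$ borders $\Phi$, and $\Phi$ has no point below $v$. So $\Phi$ touches $v$ only between consecutive outgoing wires. The leftmost of these wires that borders $\Phi$ is the first boundary wire in the list, and it has $\Phi$ on its right only. This proves the claim.

Consequently, the region on the left of a wire is supplied before its initial path, and the regions on both sides are supplied before its crossings. A source can use the region on the left of its first outgoing wire. A gate can use the regions on the left of its incoming wires. In a half, this covers every variable except $c$ and $t$. These two border the region bounded by $a,t,d,e_5,\dots,e_1,h,c$. We supply it through the inlet in $e_1,\dots,e_5$, which precedes the first terms of $c$ and $t$ in both halves.

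The remaining bounded regions are triangles with no soft edge or variable inside. All other variables and soft edges in bounded regions belong to buses and their control terms, which come after all penalties. Everything else lies in the outer region. Thus (S3) holds.
\end{proof}

\end{document}
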